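\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\topic}[1]{\smallskip\noindent{\bf #1:}}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bg}{\bar{\gamma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mov}{mov}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{SVM via Self-Concordant Optimization:\\ New Bounds for Rectangular Data}
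\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider hard-margin SVM and $\nu$-SVM on $n$ points in the unit ball of $\R^d$, with optimal value $\beta$. Jin, Huang and Li obtained $(1-\e)$-approximations for both in $\tO(nd+n\sqrt{d/(\e\beta)})$ time. We give a randomized algorithm with running time
\[
\tO\big(nd+\min\{n,d\}^{3/2}/\sqrt{\e\beta}\big)
\]
for every feasible $\nu$. For $n\ge d$, the term that depends on the accuracy shrinks by a factor of $n/d$ and no longer grows polynomially with the number of points. The same algorithm solves $\ell_2$-$\ell_1$ matrix games to additive error $\delta$ in $\tO(nd+\min\{n,d\}^{3/2}/\delta)$ time. On dense data this also improves the later bounds of Carmon, Jambulapati, Jin and Sidford and of Karmarkar, O'Carroll and Sidford. The main tool is an accelerated method that, from a warm start, minimizes a sum of self-concordant functions of linear forms within the time bound known for least squares. Fast matrix multiplication is not used.
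\end{abstract}

\section{Introduction}

A support vector machine (SVM) classifies labeled points by a hyperplane of large margin. Hard-margin SVM~\cite{CV} applies when the two classes are separable, and it amounts to finding the distance between their convex hulls. When they are not separable, $\nu$-SVM~\cite{SSWB} caps the weight of every point at $\nu$, and asks for the distance between the resulting reduced hulls~\cite{BB,CB}.

Scale the $n$ points into the unit ball of $\R^d$, and let $\beta$ be the optimal value, which is half of the squared distance. Gilbert's algorithm finds a $(1-\e)$-approximation for hard-margin SVM in $O(nd/(\e\beta))$ time~\cite{GJ}. Jin, Huang and Li~\cite[Theorem 7]{JHL}, building on~\cite{ALY}, solved both variants in $\tO(nd+n\sqrt{d/(\e\beta)})$ time.\footnote{In~\cite{JHL}, $\beta$ is described as a ratio of distances, and the analysis requires $\beta\le\OPT$ (see the proof of their Lemma 3). We take $\beta=\OPT$, the largest value this allows. The notation $\tO$ hides polylogarithmic factors in the dimensions, the condition and accuracy parameters, and the inverse failure probability. ``With high probability'' means that the failure probability can be made any inverse polynomial in these parameters. We count operations on real numbers, including $\exp$, $\ln$ and drawing a uniform or Gaussian number.}

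Later work has mostly studied the $\ell_2$-$\ell_1$ matrix game, that is, hard-margin SVM without an offset and with additive error $\delta$ in the margin. Table~\ref{tab} lists the running times. Apart from the cost of reading the input, each earlier bound contains $n$ times a power of $1/\delta$. For least squares, Agarwal et al.~\cite{AKK} showed how to separate the number of points from the condition number. We show that the same is possible for SVM, although its objective is not smooth and its support vectors are not known in advance.

\begin{table}[t]
\centering
\begin{tabular}{ll}
\toprule
Reference & Time, up to logarithmic factors\\
\midrule
Clarkson, Hazan, Woodruff~\cite{CHW} & $n/\delta^2$\\
Jin, Huang, Li~\cite{JHL}; Carmon, Jin, Sidford, Tian~\cite{CJST} & $nd+n\sqrt d/\delta$\\
Carmon, Jambulapati, Jin, Sidford~\cite{CJJS} & $nd+n(d/\delta)^{2/3}+d/\delta^2$\\
Karmarkar, O'Carroll, Sidford~\cite{KOSb} & $nd/\delta^{2/3}+1/\delta^2$\\
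This paper & $nd+d^{3/2}/\delta$\\
\bottomrule
\end{tabular}
\caption{Dense data with $n\ge d$. For~\cite{JHL}, read $\delta=\sqrt{\e\beta}$. The other earlier bounds are for the game with additive error $\delta$. Our bound holds under both readings.}
\label{tab}
\end{table}

\subsection{Our Contributions}

Throughout, $m=\min\{n,d\}$.

\begin{enumerate}
\item \topic{Hard-Margin SVM and $\nu$-SVM} We compute primal and dual $(1-\e)$-approximations in $\tO(nd+m^{3/2}/\sqrt{\e\beta})$ time, without knowing $\beta$ (Theorem~\ref{thm:svm}). The second term is smaller than that of~\cite{JHL} by a factor of $n/d$ if $n\ge d$, and by $\sqrt{d/n}$ if $d\ge n$. For $n\ge d$, the time is nearly linear in the input size as soon as $\e\beta\ge d/n^2$. The bound of~\cite{JHL} needs $\e\beta\ge1/d$ for this. We gain nothing when $n=d$, and Remark~\ref{rem} describes an obstacle in that case.

\item \topic{Matrix Games and Minimum Enclosing Ball} We obtain the times $\tO(nd+m^{3/2}/\delta)$ and $\tO(nd+m^{3/2}/\sqrt\e)$, respectively (Corollary~\ref{cor}). Since
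\[
d^{3/2}/\delta=(d^2)^{1/2}(d/\delta^2)^{1/2}=(d^2/\delta^{2/3})^{3/4}(1/\delta^2)^{1/4},
\]
our bound is at least as good as every bound in Table~\ref{tab} that is not sublinear in $nd$. For example, if $d=n^{4/5}$ and $\delta=n^{-3/5}$, it is $\tO(n^{9/5})$, the size of the input. All other bounds in the table, and the interior point bounds below, are then at least $n^2$.

\item \topic{Self-Concordant Sums} Both results follow from an accelerated stochastic method for sums of one-dimensional self-concordant functions (Theorem~\ref{thm:core}). The method adds Bregman penalties centered at past iterates, and renews them at geometrically spaced rates. These penalties bound how often any term changes its curvature, and they absorb the sampling error.
\end{enumerate}

Our results concern sequential time. We make no claim about the communication bound of~\cite{JHL} or about practical performance.

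\subsection{Other Related Work}

Interior point methods depend only logarithmically on the accuracy, so they remain preferable when it is very high. Linear SVMs can be solved in about $nd^{(\omega+1)/2}$ time~\cite{GSZ}, where $\omega$ is the matrix multiplication exponent; a recent preprint proves $\omega\le9/4$~\cite{OAI}. For linear programs with $n\ge d$, the known bounds are $\tO(nd+d^{5/2})$~\cite{BLL} and $n^{\omega+o(1)}$~\cite{JKZ}. The bounds of~\cite{CJST,KOSb} improve with sparsity, and can be better than ours on sparse data.

We use several existing ideas. The closest running time is that of~\cite{AKK}, which covers least squares and losses whose second derivatives vary by a bounded factor. Regularizing toward past iterates at dyadic time scales, in order to control movement, is the idea of the prox multi-point method of Karmarkar, O'Carroll and Sidford~\cite{KOSa}, who use it to save matrix-vector products. Our basic accelerated step is that of~\cite{AT}. Hierarchies of gradient estimates appear in~\cite{ZXG}, and randomly renewed reference points in~\cite{KHR}. Finding large changes by sketching, and sampling by squared change plus leverage score, come from interior point methods~\cite{BLSS,BLL}. As in those papers and~\cite{CJJS}, we handle adaptivity by making the distribution of the answers independent of the sketch. We estimate leverage scores as in~\cite{SS,LMP}, and we treat $d>n$ by a form of iterative sketching~\cite{PW}.

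\section{Formulate SVM as Self-Concordant Optimization}
\label{sec:form}

In this section we reduce both SVM variants to a short sequence of smooth problems. The proofs are in Appendix~\ref{apd:missing}.

Let $n\ge2$, let $[n]$ be partitioned into $k\in\{1,2\}$ classes $I_j$, and let $\cl(i)$ be the class of $i$. For $1/\min_j|I_j|\le\nu\le1$, put
\[
\calP=\Big\{p\in[0,\nu]^n:\ \sum_{i\in I_j}p_i=1\text{ for all }j\Big\}.
\]

\begin{definition}[Hard-margin SVM and $\nu$-SVM]
Given points $x_i\in\R^d$ with $\|x_i\|\le1$ and labels $y_i\in\{\pm1\}$, let $I_1,I_2$ be the two label classes, and let $A$ have rows $a_i=-y_ix_i$. The $\nu$-SVM problem is
\[
\beta=\OPT=\min_{p\in\calP}\tfrac12\|A^\top p\|^2=\max_w g(w),
\qquad g(w)=\min_{p\in\calP}(-p^\top Aw)-\tfrac12\|w\|^2 .
\]
Hard-margin SVM is the case $\nu=1$. A $(1-\e)$-approximation is a pair $(w,p)\in\R^d\times\calP$ with $g(w)\ge(1-\e)\frac12\|A^\top p\|^2$.
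\end{definition}

This is the formulation of~\cite[Lemmas 2 and 5]{JHL}. Our notion of approximation implies theirs, which is $g(w)\ge(1-\e)\OPT$.

We solve a slightly more general problem. For $A\in\R^{n\times d}$ and $c\in\R^n$, let
\[
P(w)=\tfrac12\|w\|^2+\max_{p\in\calP}p^\top(Aw+c),\qquad Q(p)=c^\top p-\tfrac12\|A^\top p\|^2 .
\]
The minimax theorem gives $\min P=\max_\calP Q$, and the duality gap is
\begin{equation}\label{eq:gap}
P(w)-Q(p)=\tfrac12\|w+A^\top p\|^2+\max_{p'\in\calP}(p'-p)^\top(Aw+c).
\end{equation}
SVM is the case $c=0$, where $P=-g$.

We first separate the points. Write $s_+=\max\{s,0\}$. By linear programming duality,
\[
\max_{p\in\calP}p^\top v=\min_{b\in\R^k}\Big\{\sum_jb_j+\nu\sum_i(v_i-b_{\cl(i)})_+\Big\}.
\]
The minimum is attained when $b_j$ is the $\lceil1/\nu\rceil$-th largest entry of $v$ in class $j$. We call these entries the \emph{thresholds} of $v$. Given a center $\bar b\in\R^k$, define for $\xi=(w,b)$
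\begin{equation}\label{eq:f0}
f_0(\xi)=\tfrac12\|w\|^2+\sum_jb_j+\tfrac1{128}\|b-\bar b\|^2+\nu\sum_i(a_i^\top w+c_i-b_{\cl(i)})_+ .
\end{equation}
Thus
\begin{equation}\label{eq:f0P}
f_0(w,b)\ge P(w)+\tfrac1{128}\|b-\bar b\|^2 .
\end{equation}

Next we smooth the hinge. We use the following form of self-concordance~\cite{NN}.

\begin{definition}
A $C^2$ function $\phi:\R\to\R$ is self-concordant if $\phi''>0$ and $(\phi'')^{-1/2}$ is $1$-Lipschitz.
\end{definition}

Let $U=2n\nu\ge2$, let $\chi\ge1$ solve $\chi^2+\chi=U$, and let $s_0=2\ln\chi\le\ln(2n)$. Define
\[
\phi(s)=\begin{cases}
1-\ln(1-s),& s\le0,\\
e^s,&0\le s\le s_0,\\
\chi^2+U(s-s_0)-\ln\big(1+\chi(s-s_0)\big),&s\ge s_0.
\end{cases}
\]
The exponential piece keeps the total curvature small. The logarithmic pieces keep enough curvature at points far from the margin for their movement to be visible in the objective.

\begin{lemma}\label{lm:phi}
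The function $\phi$ is self-concordant. For all $s\in\R$ and $q\in[0,U]$:
\begin{enumerate}
\item[(a)] $0<\phi''(s)\le\phi'(s)<U$, and the range of $\phi'$ is $(0,U)$;
\item[(b)] $U(s-s_0)_+-\ln(1+U|s|)\le\phi(s)\le1+Us_+$;
\item[(c)] $(q-\phi'(s))\,s\le1+qs_0$.
\end{enumerate}
\end{lemma}

For $\gamma>0$, put $s_i=(a_i^\top w+c_i-b_{\cl(i)})/\gamma$ and
\begin{equation}\label{eq:fg}
f_\gamma(\xi)=\tfrac12\|w\|^2+\sum_jb_j+\tfrac1{128}\|b-\bar b\|^2+\frac{\gamma}{2n}\sum_i\phi(s_i).
\end{equation}
This function is $\frac1{64}$-strongly convex. With $\hat p_i(\xi)=\phi'(s_i)/(2n)\in(0,\nu)$, we have
\begin{equation}\label{eq:grad}
\nabla_wf_\gamma=w+A^\top\hat p,\qquad
\partial_{b_j}f_\gamma=1-\sum_{i\in I_j}\hat p_i+\tfrac1{64}(b_j-\bar b_j).
\end{equation}

An instance $(A,c,\bar b)$ is \emph{bounded} if $\max_i\|a_i\|$, $\|c\|_\infty$ and $\|\bar b\|$ are $O(1)$. Hidden constants may depend on this bound. We write $\bg=\gamma\ln(n/\gamma)$, and we always assume $\gamma\le1/2$ and $\bg\le1$. Then $\gamma\le\bg$ and $\gamma s_0\le\bg$.

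\begin{lemma}\label{lm:approx}
For a bounded instance, $f_\gamma\le f_0+\gamma$. If $\xi=(w,b)$ satisfies $f_\gamma(\xi)\le\min f_\gamma+O(1)$, then $\|\xi\|=O(1)$, and the point $\xi^+=(w,b+\gamma s_0\mathbf 1)$ satisfies $f_0(\xi^+)\le f_\gamma(\xi)+O(\bg)$. In particular, $|\min f_\gamma-\min f_0|=O(\bg)$.
\end{lemma}

Solving one smooth problem halves the error.

\begin{lemma}\label{lm:round}
Let $\|a_i\|\le1$ and $\|c\|_\infty\le1$, and suppose $P(w_0)-\min P\le\alpha\le2$. Let $\bar b$ be the thresholds of $Aw_0+c$, and let $\bg\le\alpha/C$ for a sufficiently large absolute constant $C$. Given $(w,b)$ with $\|\nabla f_\gamma(w,b)\|\le\gamma$, we can compute in $\tO(nd)$ time a vector $p\in\calP$ with $P(w)-Q(p)\le\alpha/2$.
\end{lemma}

\section{Self-Concordant Optimization Algorithms for SVM}
\label{sec:alg}

After rescaling, \eqref{eq:fg} has the form
\[
F(z)=\sum_{i=1}^N\phi_i(v_i^\top z),\qquad z\in\R^D,
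\]
where each $\phi_i$ is self-concordant and can be evaluated, with two derivatives, in constant time. In this section we minimize such functions; the letters $x$ and $y$ now denote iterates. Let $F$ be $\lambda$-strongly convex, with minimizer $z^*$ and minimum $F^*$. Its Bregman divergence is
\[
V_u(z)=F(z)-F(u)-\ip{\nabla F(u)}{z-u}.
\]
We are given $\lambda$, a point $z_0$ and numbers $L\ge\Delta>0$ such that
\begin{equation}\label{eq:assume}
F(z_0)-F^*\le\Delta,\qquad
\tr\nabla^2F\le L\ \text{ within distance $1$ of }\{F\le F^*+30\Delta\}.
\end{equation}
One \emph{stage} of the algorithm reduces the error bound from $\Delta$ to $\Delta/2$.

\topic{Pre-processing} Let $J\ge3$ be the least integer with $4^J\ge4(J+1)L/\lambda$. Set
\[
\kappa=\frac1{J+1},\quad \theta=2^{-J},\quad \mu=\kappa\lambda,\quad T=\frac{24}\theta,\quad
R=\sqrt{\frac{2\Delta}\lambda},\quad M=K+\frac{2000\,T\sqrt D}{\kappa^2\Delta}.
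\]
Here $K=\tO(1)$ is fixed in the proof of Lemma~\ref{lm:est}. We have $T=\tO(\sqrt{L/\lambda})$ and
\begin{equation}\label{eq:par}
4L\theta^2\le\mu,\qquad 2\theta R\le1 .
\end{equation}
The ball $\calB$ of radius $R$ around $z_0$ contains $z^*$. We store the vectors $v_i$ in the following data structure, whose weights will approximate the second derivatives $\phi_i''$.

\begin{lemma}\label{lm:ds}
After $\tO(ND)$ time for initialization, we can maintain weights $W_i\ge0$, change one weight in $\tO(D)$ time, and answer the following queries. For $h\in\R^D$, write $m_i=W_i(v_i^\top h)^2$.
\begin{itemize}
\item $\mathrm{Heavy}(h)$ returns $\{i:m_i\ge1\}$ in $\tO(D+D\sum_i\min\{1,m_i\})$ time.
\item $\mathrm{Sample}(h)$ draws independent Poisson variables with means $m_i$ and lists the nonzero ones, in $\tO(D+D\sum_im_i)$ expected time.
\end{itemize}
For polynomially many adaptive queries, the execution can be coupled with one whose answers have exactly these distributions. The two agree, and the time bounds hold, until a failure event of inverse polynomial probability.
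\end{lemma}

\topic{Update Rules} Algorithm~\ref{alg:stage} keeps $J+1$ \emph{anchors}. Anchor $j$ consists of a past query point $u_j$, a past mirror iterate $o_j$, an estimate $g_j$ of $\nabla F(u_j)$, and a vector of weights. It is renewed with probability $2^{-j}$ in each iteration. The anchors $0,\dots,r$ that have been renewed at least once are \emph{active}.

The vector $G$ in Line 11 estimates the gradient at $y_t$ of $F+\kappa\sum_{j\le r}V_{u_j}$. Renewing an anchor discards its penalty, and the analysis shows that the discarded penalties total $O(\Delta)$ in expectation. By self-concordance, a term whose curvature changes by a constant factor contributes a constant to the divergence. Hence only $\tO(\Delta)$ such changes have to be processed in a whole stage.

\begin{algorithm}[t]
\caption{One stage}\label{alg:stage}
\begin{algorithmic}[1]
\STATE $x_0\leftarrow z_0$; \ $o_j\leftarrow z_0$ for $0\le j\le J$; \ $r\leftarrow-1$
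\FOR{$t=0,\dots,T-1$}
\STATE $y_t\leftarrow(1-\theta)z_t+\theta x_t$
\STATE Draw $\ell\in\{0,\dots,J\}$ independently, with $\Pr[\ell\ge j]=2^{-j}$
\IF{$\ell\ge r$}
\STATE $r\leftarrow\ell$; \ $g\leftarrow\nabla F(y_t)$; \ $W_i\leftarrow\phi_i''(v_i^\top y_t)$ for all $i$
\ELSE
\STATE Restore the weights of anchor $\ell+1$; \ $g\leftarrow g_{\ell+1}+\mathrm{Estimate}(u_{\ell+1},y_t,\ell)$
\ENDIF
\STATE For all $j\le\ell$: $(u_j,o_j,g_j)\leftarrow(y_t,x_t,g)$, and anchor $j$ takes the current weights
\STATE $G\leftarrow g_0+\kappa\sum_{j=0}^r(g_0-g_j)$
\STATE $x_{t+1}\leftarrow\argmin_{x\in\calB}\big\{\theta\ip Gx+\frac\mu2\sum_{j=0}^J2^{-j}\|x-o_j\|^2\big\}$
\STATE $z_{t+1}\leftarrow(1-\theta)z_t+\theta x_{t+1}$
\ENDFOR
\STATE Return $z_t$ for a uniformly random $t\in\{0,\dots,T-1\}$
\end{algorithmic}
\end{algorithm}

Line 12 is a projection onto a ball, and all iterates lie in $\calB$. Weight vectors are never copied. We keep a stack of weight changes, and Line 8 undoes those made since anchor $\ell+1$ was created. Each change is undone at most once.

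\topic{Gradient Estimation} Algorithm~\ref{alg:est} estimates $\nabla F(y)-\nabla F(u)$. It computes the terms that have moved far exactly, and samples the rest. For the current weights and $\Lambda>0$, write
\[
\tilde v_i=\sqrt{W_i}\,v_i,\qquad H=\sum_i\tilde v_i\tilde v_i^\top,\qquad
\tau_i(\Lambda)=\tilde v_i^\top(H+\Lambda I)^{-1}\tilde v_i\le1 .
\]
The $\tau_i(\Lambda)$ are the ridge leverage scores. Line 3 is carried out by setting the weights in $S$ to zero temporarily and adding the answers of $\tO(1)$ Sample queries. The details are in Appendix~\ref{apd:est}.

\begin{algorithm}[t]
\caption{$\mathrm{Estimate}(u,y,\ell)$}\label{alg:est}
\begin{algorithmic}[1]
\STATE $S\leftarrow\mathrm{Heavy}(16(y-u)/\kappa)$; \ $W_i\leftarrow\phi_i''(v_i^\top y)$ for $i\in S$
\STATE By Lemma~\ref{lm:lev}, find $\tO(1)$ vectors $h_a$ with $\hat\tau_i:=\sum_a(\tilde v_i^\top h_a)^2\ge\tau_i(L/4^\ell)$ for all $i$
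\STATE For $i\notin S$, draw independent Poisson variables $Z_i$ with means $\rho_i=M(\tilde v_i^\top(y-u))^2+K\hat\tau_i$
\STATE With $\delta_i=\phi_i'(v_i^\top y)-\phi_i'(v_i^\top u)$, return $\sum_{i\in S}\delta_iv_i+\sum_{i\notin S,\,Z_i>0}(Z_i/\rho_i)\delta_iv_i$
\end{algorithmic}
\end{algorithm}

We can now state the convergence theorem, which is proved in Appendix~\ref{apd:core}.

\begin{theorem}\label{thm:core}
Assume~\eqref{eq:assume}. For any $\eta>0$, we can compute with high probability a point $z$ with $F(z)-F^*\le\eta$ in time
\[
\tO\big((N+\Delta)D+D^{3/2}\sqrt{L/\lambda}\big).
\]
The dependence on $1/\eta$ is polylogarithmic.
\end{theorem}

For SVM we can arrange $\Delta=\tO(n)$ and $L/\lambda=\tO(d+1/\gamma)$. Together with a dimension reduction for $d>n$, this gives the next lemma, proved in Appendix~\ref{apd:solve}.

\begin{lemma}\label{lm:solve}
For a bounded instance and any $\eta>0$, we can compute with high probability a point within distance $\eta$ of the minimizer of $f_\gamma$ in $\tO(nd+m^{3/2}/\sqrt\gamma)$ time.
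\end{lemma}

\begin{theorem}\label{thm:gap}
Let $\|a_i\|\le1$, $\|c\|_\infty\le1$ and $0<\delta\le1$. With high probability, we can compute $w$ and $p\in\calP$ with $P(w)-Q(p)\le\delta^2$ in $\tO(nd+m^{3/2}/\delta)$ time.
\end{theorem}

\begin{proof}
We have $P(0)-P(w)\le2\|w\|-\frac12\|w\|^2\le2$ for all $w$. Start from $w_0=0$, and apply Lemma~\ref{lm:round} for $\alpha=2,1,\frac12,\dots$ with $\gamma=\tilde\Theta(\alpha)$, passing each output to the next round. Since $\nabla f_\gamma$ is $O(n/\gamma)$-Lipschitz by Lemma~\ref{lm:phi}(a), Lemma~\ref{lm:solve} supplies the required point. A round takes $\tO(nd+m^{3/2}/\sqrt\alpha)$ time. We stop when $\alpha/2\le\delta^2$.
\end{proof}

\begin{theorem}\label{thm:svm}
Suppose $\beta>0$. For hard-margin SVM, and for $\nu$-SVM with any feasible $\nu$, we can compute with high probability a $(1-\e)$-approximation in time
\[
\tO\big(nd+\min\{n,d\}^{3/2}/\sqrt{\e\beta}\big).
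\]
The algorithm does not need to know $\beta$.
\end{theorem}

\begin{proof}
Run the rounds above with $c=0$, giving round $j$ a $1/(2j^2)$ share of the failure probability. Stop when $P(w)-Q(p)\le\frac\e2\|A^\top p\|^2$, which is the definition of a $(1-\e)$-approximation. The right side is at least $\e\beta$, so the test succeeds once $\alpha/2\le\e\beta$.
\end{proof}

\section{Matrix Games and Minimum Enclosing Ball}

With one class and $\nu=1$, the set $\calP$ is the probability simplex. Theorem~\ref{thm:gap} then applies to two further problems. For the second, the earlier bounds are $\tO(nd+n\sqrt{d/\e})$~\cite{ALY} and $\tO(nd+nd^{2/3}\e^{-1/3}+d/\e)$~\cite{CJJS}.

\begin{corollary}\label{cor}
The following can be computed with high probability.
\begin{enumerate}
\item[(a)] For $A$ with rows of norm at most $1$: a vector $\|x\|\le1$ and a distribution $p$ with $\max_ia_i^\top x-\min_{\|x'\|\le1}p^\top Ax'\le\delta$, in $\tO(nd+m^{3/2}/\delta)$ time.
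\item[(b)] For $n$ points in $\R^d$: an enclosing ball of radius at most $1+\e$ times the minimum, in $\tO(nd+m^{3/2}/\sqrt\e)$ time.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Take $c=0$, find a pair with gap at most $\delta^2/2$, and let $\rho=\|A^\top p\|$. If $\rho\le\delta$, return $x=0$. Otherwise $-P(w)\ge(\rho^2-\delta^2)/2>0$. Let $x=w/\|w\|$ and $\rho'=-\max_ia_i^\top x$. Then $-P(w)=\rho'\|w\|-\|w\|^2/2$, so $\rho'>0$ and $\rho'^2\ge\rho^2-\delta^2$. The gap of the game is $\rho-\rho'\le\delta$.

(b) Translate one point to the origin and scale so that $\max_i\|x_i\|=1$. The optimal radius is then at least $1/2$. With $a_i=-x_i$ and $c_i=\|x_i\|^2/2$, we have $P(w)=\frac12\max_i\|w-x_i\|^2$. A gap of $\e/4$ therefore suffices.
\end{proof}

\begin{remark}\label{rem}
Let $X$ be an $m\times m$ matrix with singular values in $[1/\varkappa,1]$, and let $\|h\|=1/\varkappa$. Taking the rows of $X$ and $-X$ gives $P(w)=\frac12\|w\|^2+\|Xw-\delta h\|_\infty$, whose minimum is at most $\delta^2/2$. For $\delta=1/(3\varkappa\sqrt m)$, a gap of $\delta^2$ implies $\|Xw/\delta-h\|\le\|h\|/2$. By iterative refinement, Theorem~\ref{thm:gap} solves linear systems in $X$ in $\tO(m^2\varkappa)$ time. A polynomial improvement of its term $m^{3/2}/\delta$ would therefore beat the conjugate gradient bound for dense systems, even when $\varkappa$ is a small power of $m$. This is a reduction, not a lower bound.
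\end{remark}

\appendix

\section{Details for the Gradient Estimator}
\label{apd:est}

We use four known facts. Below, $\pi$ denotes a failure probability, and $X\approx Y$ means $\frac12Y\preceq X\preceq2Y$.

\begin{enumerate}
\item[(F1)] The mean square of $O(\eta^{-2}\log(1/\pi))$ independent standard Gaussians lies in $[1-\eta,1+\eta]$ with probability $1-\pi$.
\item[(F2)] Let $Z_i$ be independent Poisson variables with means $\rho_i\ge C\log(D/\pi)\tau_i(\Lambda)$, for a large constant $C$. Then $\sum_i(Z_i/\rho_i)\tilde v_i\tilde v_i^\top+\Lambda I\approx H+\Lambda I$ with probability $1-\pi$. This is the matrix Bernstein inequality~\cite{T12}, with each Poisson variable written as a limit of binomials.
\item[(F3)] Let $X\in\R^{N'\times D}$ satisfy $X^\top X\succeq\Lambda I$. With high probability, the minimizer of $\|Xh-g\|$ can be found to relative error $\eta$ in the $X^\top X$-norm in time $\tO\big(D(N'+\sqrt{D\tr(X^\top X)/\Lambda})\big)$~\cite{AKK}.
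\item[(F4)] Let $A\in\R^{n\times d}$ with $d>n$. In $\tO(nd)$ time we can compute $\tilde A\in\R^{n\times\tO(n)}$ such that $AA^\top\preceq\tilde A\tilde A^\top\preceq2AA^\top$ with high probability~\cite{T11}.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lm:ds}]
Place the indices at the leaves of a balanced binary tree of height at most $q=\lceil\log_22N\rceil$. Draw a Gaussian matrix $\Pi$ with $\tO(1)$ rows and with columns $\Pi_1,\dots,\Pi_N$. Each node $B$, viewed as a set of indices, stores $\sum_{i\in B}\sqrt{W_i}\,\Pi_iv_i^\top$. This gives the stated times for initialization and weight changes.

For a query $h$, let $m_B=\sum_{i\in B}m_i$. Let $\hat m_B$ be the suitably scaled squared norm of the stored matrix applied to $h$; at a leaf use the exact value. Computing one $\hat m_B$ takes $\tO(D)$ time. Call the query \emph{good} if $m_B\le\hat m_B\le(1+1/q)m_B$ for all $B$. By (F1), a query whose vector and weights are independent of $\Pi$ is good with high probability. We answer good queries as follows.

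For Heavy, explore from the root all nodes with $\hat m_B\ge1$. This finds exactly the required leaves. Every such node has $\sum_{i\in B}\min\{1,m_i\}\ge1/2$. So there are at most $2\sum_i\min\{1,m_i\}$ of them at each depth.

For Sample, put $\mu_B=(1+1/q)^{\mathrm{height}(B)}\hat m_B$. Then $\mu_B$ is at least the sum of the values at its children, and $\mu_{\rm root}=O(\sum_im_i)$. Start a Poisson number of particles, with mean $\mu_{\rm root}$, at the root. A particle at $B$ moves to a child $B'$ with probability $\mu_{B'}/\mu_B$, and is discarded with the remaining probability. By Poisson splitting, the leaf counts are independent Poisson variables with means $m_i$.

Thus, for every $\Pi$, the answer to a good query has exactly the specified distribution. We can therefore couple the execution with an exact one that is independent of $\Pi$, up to the first query that is not good. A union bound over the queries of the exact execution bounds the probability that such a query occurs.
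\end{proof}

\begin{lemma}\label{lm:lev}
Suppose $\tr H\le2L$, and let $\Lambda=L/4^\ell$. With high probability, in $\tO(2^\ell D^{3/2})$ time we can find $\tO(1)$ vectors $h_a$ such that $\hat\tau_i=\sum_a(\tilde v_i^\top h_a)^2$ satisfies $\hat\tau_i\ge\tau_i(\Lambda)$ for all $i$, and $\sum_i\hat\tau_i=O(2^\ell\sqrt D)$.
\end{lemma}

\begin{proof}
If $4^\ell\le D$, take scaled Gaussian vectors. By (F1), we can ensure that $\hat\tau_i$ lies between $\|\tilde v_i\|^2/\Lambda\ge\tau_i(\Lambda)$ and $3\|\tilde v_i\|^2/\Lambda$. The sum is at most $6\cdot4^\ell\le6\cdot2^\ell\sqrt D$.

Now let $4^\ell>D$. For $\Lambda'=2L,L,L/2,\dots,\Lambda$, we construct a matrix $X$ with $\tO(D)$ rows, including the rows of $\sqrt{\Lambda'}I$, such that $Y:=X^\top X\approx H+\Lambda'I$. For $\Lambda'=2L$, the matrix $\sqrt{\Lambda'}I$ suffices.

Given $X$, the minimizer $h$ of $\|Xh-g\|$ for a standard Gaussian $g$ is Gaussian with covariance $Y^{-1}$. Compute $\tO(1)$ independent copies, each to error $1/10$ in the $Y$-norm. Since $\tr Y/\Lambda'=O(4^\ell)$, this takes $\tO(2^\ell D^{3/2})$ time by (F3). By (F1) and Cauchy--Schwarz, for all $i$ the root mean square of the computed values $\tilde v_i^\top h$ is between $0.8$ and $1.2$ times $\|\tilde v_i\|_{Y^{-1}}$. After scaling, $\tau_i(\Lambda')\le\hat\tau_i\le9\tau_i(\Lambda')$. Hence $\sum_i\hat\tau_i\le9D\le9\cdot2^\ell\sqrt D$.

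If $\Lambda'=\Lambda$, we are done. Otherwise, use Sample with means $\tO(1)\cdot\hat\tau_i$. Since $\tau_i(\Lambda'/2)\le2\tau_i(\Lambda')$, (F2) gives the next matrix $X$.
\end{proof}

Next we relate movement to divergence. Define
\[
\mov(u,y)=\sum_i\min\big\{1,\ \phi_i''(v_i^\top u)\,(v_i^\top(y-u))^2\big\}.
\]

\begin{lemma}\label{lm:sc}
Let $\psi$ be self-concordant, $\sigma=(\psi'')^{-1/2}$ and $t=|s'-s|/\sigma(s)$.
\begin{enumerate}
\item[(a)] $|\sigma(s')/\sigma(s)-1|\le t$. If $t\le1/2$, then $|\psi'(s')-\psi'(s)|\le2\psi''(s)|s'-s|$.
\item[(b)] $\psi(s')-\psi(s)-\psi'(s)(s'-s)\ge\frac14\min\{t^2,t\}$.
\item[(c)] For all $u,y,z\in\R^D$, we have $\mov(u,y)\le40\,(V_u(z)+V_y(z))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is the Lipschitz condition. It shows that, at distance $a\sigma(s)$ from $s$, the second derivative is at least $\psi''(s)/(1+a)^2$, and at most $\psi''(s)/(1-a)^2$ if $a<1$. Integrating the upper bound once gives (a). Integrating the lower bound twice gives $t-\ln(1+t)\ge t^2/(2+2t)$, which implies (b).

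We prove (c) term by term. Let $s,s',s''$ be the inner products of $v_i$ with $u,y,z$. Put $t_1=|s''-s|/\sigma(s)$ and $t_2=|s''-s'|/\sigma(s')$. If either exceeds $1/2$, the two divergences add up to at least $1/16$ by (b). Otherwise $\sigma(s')\le2\sigma(s'')\le3\sigma(s)$. Then $t^2\le(t_1+3t_2)^2\le10(t_1^2+t_2^2)$, and (b) applies again.
\end{proof}

An \emph{ideal execution} is one in which all answers of the data structure have their exact distributions, and any failure of Lemma~\ref{lm:lev} is repaired at no cost by using $\hat\tau_i=\tau_i(\Lambda)$. Each operation is charged its stated time. As long as $\tr H\le2L$ in every call of Lemma~\ref{lm:lev}, the real execution agrees with an ideal one with high probability.

In an ideal execution, the weights of every active anchor $j$ satisfy
\begin{equation}\label{eq:weights}
\tfrac12\phi_i''(v_i^\top u_j)\le W_i\le2\phi_i''(v_i^\top u_j)\qquad\text{for all }i .
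\end{equation}
Indeed, they arise from exact weights through at most $r-j\le J$ calls of Estimate. In such a call, the weights in $S$ become exact. For $i\notin S$, induction gives $t\le\sqrt2\kappa/16$ in Lemma~\ref{lm:sc}(a), so $\ln\phi_i''$ changes by at most $\kappa/4$. The total drift is below $1/4<\ln2$.

The following quantity measures how well a Bregman penalty absorbs a linear error $q$:
\[
\calN_y(q)=\max_{z\in\calB}\Big\{-\ip q{z-y}-\frac\kappa2V_y(z)\Big\}.
\]
For $y\in\calB$ it is nonnegative, and $\calN_y(0)=0$.

\begin{lemma}\label{lm:est}
Consider a call $\mathrm{Estimate}(u,y,\ell)$ in an ideal execution, with $\tr\nabla^2F(y)\le L$, and condition on the history before it. The output is $\nabla F(y)-\nabla F(u)+e'+e''$, where $\E e'=\E e''=0$ and, for each $\varsigma\in[1,2]$,
\[
\E\Big[\calN_y(\varsigma e')+\frac{4^\ell}L\|\varsigma e''\|^2\Big]\le\frac{\kappa2^\ell\Delta}{2T}.
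\]
The expected time is $\tO\big(2^\ell D^{3/2}+MD\mov(u,y)\big)$.
\end{lemma}

\begin{proof}
Use the weights after Line 1. They satisfy~\eqref{eq:weights} at $y$, so $\tr H\le2L$. For $i\notin S$, they also satisfy it at $u$. Put
\[
\Lambda=L/4^\ell,\qquad \tau_i=\tau_i(\Lambda),\qquad t_i=\tilde v_i^\top(y-u).
\]
Line 1 takes $\tO(D+D\mov(u,y))$ time, and $\sum_{i\notin S}t_i^2\le2\mov(u,y)$. So the time bound follows from Lemmas~\ref{lm:ds} and~\ref{lm:lev}.

Condition also on $\hat\tau$. For $i\notin S$, Lemma~\ref{lm:sc}(a) and~\eqref{eq:weights} give $\delta_iv_i=d_i\tilde v_i$ with $|d_i|\le4|t_i|$. Indices with $t_i=0$ contribute nothing, and we omit them from the error. The error is
\[
e=\sum_{i\notin S}(Z_i-\rho_i)\frac{d_i}{\rho_i}\tilde v_i,\qquad
\E e=0,\qquad \E ee^\top=\sum_{i\notin S}\frac{d_i^2}{\rho_i}\tilde v_i\tilde v_i^\top\preceq\frac{16}MH .
\]
Let $h=(H+\Lambda I)^{-1}e$ and $\zeta_a=\tilde v_a^\top h$ for $a\in[N]$. Define
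\[
e'=Hh=\sum_a\zeta_a\tilde v_a,\qquad e''=\Lambda h .
\]
Both have mean zero, and their sum is $e$. Since $\sum_i\tau_i\le\min\{D,2\cdot4^\ell\}\le2^\ell\sqrt{2D}$,
\begin{equation}\label{eq:var}
\E\Big[\sum_a\zeta_a^2+\Lambda\|h\|^2\Big]=\E\,e^\top(H+\Lambda I)^{-1}e\le\frac{16\cdot2^\ell\sqrt{2D}}M .
\end{equation}

We next show that every $\zeta_a$ is small. Write $\zeta_a=\sum_i(Z_i-\rho_i)c_{ai}$, where $c_{ai}=d_i\,\tilde v_a^\top(H+\Lambda I)^{-1}\tilde v_i/\rho_i$. We have $\rho_i\ge K(t_i^2+\tau_i)\ge2K|t_i|\sqrt{\tau_i}$. Hence
\[
|c_{ai}|\le\frac{4|t_i|\sqrt{\tau_a\tau_i}}{\rho_i}\le\frac2K,\qquad
\sum_i\rho_ic_{ai}^2=\E\zeta_a^2\le\frac{16\tau_a}M\le\frac{16}K .
\]
Let $K\ge64$ and $s=\sqrt K/4$. Using $\exp(x)-1-x\le x^2$ for $|x|\le1$ in the Poisson moment generating function, we get $\E\exp(\pm s\zeta_a)\le\exp(1)<3$. Since $|\zeta_a|\le\exp(s|\zeta_a|/2)$, it follows that
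\begin{equation}\label{eq:tail}
\E\big[|\zeta_a|\,\mathbf 1\{|\zeta_a|>\kappa/24\}\big]\le6\exp(-\kappa\sqrt K/192).
\end{equation}

Finally, we bound $\calN_y(\varsigma e')$ term by term. Fix $z\in\calB$, and let $t=\sqrt{\phi_a''(v_a^\top y)}\,|v_a^\top(z-y)|$. By~\eqref{eq:weights} and Lemma~\ref{lm:sc}(b), term $a$ contributes at most
\[
3|\zeta_a|t-\frac\kappa8\min\{t^2,t\}.
\]
If $|\zeta_a|\le\kappa/24$, this is at most $18\zeta_a^2/\kappa$. In every case, the contribution is at most $2|\zeta_a|\,\|\tilde v_a\|\cdot2R\le6R\sqrt L|\zeta_a|$. Also $4^\ell\|\varsigma e''\|^2/L\le4\Lambda\|h\|^2$. By~\eqref{eq:var} and~\eqref{eq:tail}, the expectation in the lemma is therefore at most
\[
\frac{288\cdot2^\ell\sqrt{2D}}{\kappa M}+36NR\sqrt L\,\exp(-\kappa\sqrt K/192).
\]
The first term is at most $\kappa2^\ell\Delta/(4T)$ by the choice of $M$. We choose $K=\tO(1)$ so that the second is at most $\kappa\Delta/(4T)$.
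\end{proof}

\section{Missing Proofs}
\label{apd:missing}

\begin{proof}[Proof of Lemma~\ref{lm:phi}]
On the three intervals we have, respectively,
\[
\phi'(s)=\frac1{1-s},\quad e^s,\quad U-\frac1{1/\chi+s-s_0};
\qquad
\phi''(s)^{-1/2}=1-s,\quad e^{-s/2},\quad \frac1\chi+s-s_0 .
\]
The values of $\phi$ and of both derivatives match at $0$ and $s_0$. This proves self-concordance. It also proves (a), since $\phi''\le\chi^2\le\phi'$ on the last interval. The lower bound in (b) is immediate on each interval. The upper bound follows from $\phi(0)=1$ and (a).

For (c), if $s\le0$, the left side is at most $|s|\phi'(s)\le1$. If $0\le s\le s_0$, it is at most $qs_0$. If $s\ge s_0$, it is at most $(U-\phi'(s))(s-s_0)+qs_0\le1+qs_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:approx}]
The upper bound in Lemma~\ref{lm:phi}(b) gives $f_\gamma\le f_0+\gamma$. For any $\xi$, we have $\gamma\ln(1+U|s_i|)=O(\bg(1+\|\xi\|))$. Replacing $b$ by $b+\gamma s_0\mathbf 1$ changes the linear and quadratic terms of~\eqref{eq:f0} by the same order. So the lower bound in Lemma~\ref{lm:phi}(b) gives
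\begin{equation}\label{eq:shift}
f_0(\xi^+)\le f_\gamma(\xi)+O\big(\bg(1+\|\xi\|)\big).
\end{equation}
By~\eqref{eq:f0P}, $f_0(\xi)\ge\Omega(\|\xi\|^2)-O(1)$. By~\eqref{eq:shift}, the same holds for $f_\gamma$. On the other hand, $\min f_\gamma\le f_0(0,\|c\|_\infty\mathbf 1)+\gamma=O(1)$. Thus $f_\gamma(\xi)\le\min f_\gamma+O(1)$ forces $\|\xi\|=O(1)$, and~\eqref{eq:shift} gives the remaining claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:round}]
By~\eqref{eq:gap}, the minimizer of $P$ has the form $-A^\top p$ with $p\in\calP$, so its norm is at most $2$. Strong convexity gives $\|w_0\|\le4$, and the instance is bounded. By the choice of $\bar b$, we have $f_0(w_0,\bar b)=P(w_0)$. Also $f_\gamma(w,b)\le\min f_\gamma+32\gamma^2$. Hence~\eqref{eq:f0P} and Lemma~\ref{lm:approx} give
\[
\min P+\tfrac1{128}\|b+\gamma s_0\mathbf 1-\bar b\|^2\le P(w_0)+O(\bg).
\]
For large $C$, it follows that $\|b-\bar b\|\le16\sqrt\alpha$, and also $\gamma\le\sqrt\alpha/10$. By~\eqref{eq:grad},
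\[
\sum_j\Big|1-\sum_{i\in I_j}\hat p_i\Big|\le\sqrt2\Big(\frac1{10}+\frac14\Big)\sqrt\alpha\le\frac{\sqrt\alpha}2 .
\]

Consider the vectors in $\calP$ that are at least $\hat p$ on classes where $\hat p$ has mass below $1$, and at most $\hat p$ on the other classes. Let $p$ maximize $p^\top(Aw+c)$ among them. It is found by sorting and then adding or removing mass greedily. We have $\|p-\hat p\|_1\le\sqrt\alpha/2$, so $\|w+A^\top p\|\le0.6\sqrt\alpha$ by~\eqref{eq:grad}.

It remains to bound the second term of~\eqref{eq:gap}, which splits over the classes. A class with $\nu|I_j|=1$ has only one feasible vector and contributes zero. For any other class, choose $\tau$ so that the numbers $p_i^\circ=\phi'(s_i-\tau)/(2n)$, $i\in I_j$, sum to $1$. Since $\phi'$ is increasing, $p^\circ$ is one of the candidates for $p$ on this class. For $p'\in\calP$, Lemma~\ref{lm:phi}(c) with $q=2np_i'$ gives
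\[
\sum_{i\in I_j}(p_i'-p_i)(a_i^\top w+c_i)\le\gamma\sum_{i\in I_j}(p_i'-p_i^\circ)(s_i-\tau)\le\gamma\Big(\frac{|I_j|}{2n}+s_0\Big).
\]
The gap is therefore at most $0.18\alpha+3\bg\le\alpha/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}
\label{apd:core}

We analyze an ideal execution of one stage. The first step is to rewrite the noisy update as an exact update with perturbed anchors.

When level $\ell$ is drawn, let $e_\ell=e_\ell'+e_\ell''$ be the error of the call to Estimate, split as in Lemma~\ref{lm:est}. Both parts are zero if Line 6 is executed. For $j<\ell$, reset both parts of $e_j$ to zero. By induction, $g_j=\nabla F(u_j)+\sum_{i=j}^re_i$ for every active anchor. Since $u_0=y_t$, Line 11 computes
\begin{equation}\label{eq:G}
G=\nabla F(y_t)+\kappa\sum_{j=0}^r\big(\nabla F(y_t)-\nabla F(u_j)\big)+\sum_{j=0}^r\varsigma_je_j,
\qquad \varsigma_j=1+\kappa(r-j)\in[1,2].
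\end{equation}
The coefficient $\varsigma_j$ is constant during the life of anchor $j$, because $r$ changes only when all active anchors are renewed. For active $j$, define
\[
S_j(z)=\kappa V_{u_j}(z)+\ip{\varsigma_je_j'}{z-u_j}+\calN_{u_j}(\varsigma_je_j'),
\qquad \tilde o_j=o_j-\frac{\theta2^j}\mu\varsigma_je_j'' .
\]
By the definition of $\calN$,
\begin{equation}\label{eq:S}
S_j(z)\ge\frac\kappa2V_{u_j}(z)\ge0\qquad\text{for }z\in\calB .
\end{equation}
For inactive $j$, let $S_j=0$ and $\tilde o_j=o_j$. Unless a range is shown, sums over $j$ run from $0$ to $J$. Put $\Phi=F-F^*+\sum_jS_j$. By~\eqref{eq:G} and completing the square, Line 12 is exactly
\begin{equation}\label{eq:step}
x_{t+1}=\argmin_{x\in\calB}\Big\{\theta\ip{\nabla\Phi(y_t)}x+\frac\mu2\sum_j2^{-j}\|x-\tilde o_j\|^2\Big\},
\end{equation}
where the anchors are those after the renewal in iteration $t$.

Let $E(x)=\frac\mu2\|x-z^*\|^2$. Using the anchors at the \emph{start} of iteration $t$, define
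\begin{align*}
\Psi_t&=\Phi(z_t)+\theta\sum_j(2^j-1)S_j(z^*)+\sum_j\big[(1-2^{-j})E(\tilde o_j)+2^{-j}E(x_t)\big],\\
Y_t&=\frac\kappa2\sum_{j=0}^r2^{-j}V_{u_j}(z_t)+\frac14V_{y_t}(z_t).
\end{align*}
By~\eqref{eq:S}, $\Psi_t\ge F(z_t)-F^*\ge0$. Initially, $\Psi_0=F(z_0)-F^*+\frac\lambda2\|z_0-z^*\|^2\le2\Delta$. Write $\E_t$ for expectation conditional on the history before iteration $t$.

\begin{lemma}\label{lm:drift}
If $\Psi_t\le30\Delta$, then $\tr\nabla^2F(y_t)\le L$ and
\[
\E_t\Psi_{t+1}\le\Psi_t-\theta\big(F(z_t)-F^*\big)-Y_t+\Delta/T .
\]
\end{lemma}

\begin{proof}
A superscript $+$ denotes a quantity after the renewal. Both $y_t$ and $z_{t+1}$ are within distance $2\theta R\le1$ of $z_t$. By~\eqref{eq:assume}, $\tr\nabla^2F\le L$ on the segment between them. The function $\Phi^+$ is an affine function plus a multiple of $F$, and the multiple lies in $[1,2]$. Since $z_{t+1}-y_t=\theta(x_{t+1}-x_t)$, \eqref{eq:par} gives
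\[
\Phi^+(z_{t+1})\le\Phi^+(y_t)+\ip{\nabla\Phi^+(y_t)}{z_{t+1}-y_t}+\frac\mu4\|x_{t+1}-x_t\|^2 .
\]
For every $z$, we also have $\Phi^+(y_t)+\ip{\nabla\Phi^+(y_t)}{z-y_t}\le\Phi^+(z)-V_{y_t}(z)$. Apply this at $z_t$ and $z^*$, and write $z_{t+1}=(1-\theta)z_t+\theta z^*+\theta(x_{t+1}-z^*)$. We obtain
\begin{equation}\label{eq:a}
\begin{split}
\Phi^+(z_{t+1})\le{}&(1-\theta)\big[\Phi^+(z_t)-V_{y_t}(z_t)\big]+\theta\big[\Phi^+(z^*)-V_{y_t}(z^*)\big]\\
&+\theta\ip{\nabla\Phi^+(y_t)}{x_{t+1}-z^*}+\frac\mu4\|x_{t+1}-x_t\|^2 .
\end{split}
\end{equation}
The optimality condition for~\eqref{eq:step} gives
\begin{equation}\label{eq:b}
\theta\ip{\nabla\Phi^+(y_t)}{x_{t+1}-z^*}\le\sum_j2^{-j}\big[E(\tilde o_j^+)-E(x_{t+1})\big]-\frac\mu2\|x_{t+1}-\tilde o_0^+\|^2 .
\end{equation}
Moreover, $\frac\mu4\|x_{t+1}-x_t\|^2\le\frac\mu2\|x_{t+1}-\tilde o_0^+\|^2+\frac\mu2\|\tilde o_0^+-x_t\|^2$ and $\Phi^+(z^*)=\sum_jS_j^+(z^*)$. Substituting these, \eqref{eq:a} and~\eqref{eq:b} into the definition of $\Psi_{t+1}$ yields
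\begin{equation}\label{eq:c}
\begin{split}
\Psi_{t+1}\le{}&(1-\theta)\big[\Phi^+(z_t)-V_{y_t}(z_t)\big]+\theta\Big[\sum_j2^jS_j^+(z^*)-V_{y_t}(z^*)\Big]\\
&+\sum_jE(\tilde o_j^+)+\frac\mu2\|\tilde o_0^+-x_t\|^2 .
\end{split}
\end{equation}

We now take expectations. Among the renewed anchors, only anchor $\ell$ can carry an error. For this new error, let
\[
X_1=\calN_{y_t}(\varsigma_\ell e_\ell'),\qquad X_2=\frac\mu2\|\tilde o_\ell^+-x_t\|^2 .
\]
The last term of~\eqref{eq:c} is at most $X_2$. Anchor $j$ is renewed with probability $2^{-j}$, and both parts of the error have mean zero given $\ell$. So, for $z\in\{z_t,z^*\}$,
\begin{align*}
\E_tS_j^+(z)&=(1-2^{-j})S_j(z)+2^{-j}\kappa V_{y_t}(z)+\E_t[X_1\mathbf 1\{\ell=j\}],\\
\E_tE(\tilde o_j^+)&=(1-2^{-j})E(\tilde o_j)+2^{-j}E(x_t)+\E_t[X_2\mathbf 1\{\ell=j\}].
\end{align*}
These identities hold for inactive anchors as well. Insert them into~\eqref{eq:c}. The terms $V_{y_t}(z^*)$ cancel, because $(J+1)\kappa=1$. Using $S_j(z_t)\ge0$ and $\theta2^\ell\le1$, we get
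\[
\E_t\Psi_{t+1}\le\Psi_t-\theta\big(F(z_t)-F^*\big)-\sum_j2^{-j}S_j(z_t)-(1-\theta)(1-2\kappa)V_{y_t}(z_t)+2\,\E_t[X_1+X_2].
\]
Since $J\ge3$, we have $(1-\theta)(1-2\kappa)\ge1/4$. With~\eqref{eq:S}, the last two subtracted terms are together at least $Y_t$. Finally, \eqref{eq:par} gives $X_2\le4^\ell\|\varsigma_\ell e_\ell''\|^2/L$. By Lemma~\ref{lm:est},
\[
2\,\E_t[X_1+X_2]\le2\sum_j2^{-j}\,\frac{\kappa2^j\Delta}{2T}=\frac\Delta T. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Let $T'$ be the first $t<T$ with $\Psi_t>30\Delta$, and let $T'=T$ if there is none. Summing Lemma~\ref{lm:drift} up to this stopping time gives
\begin{equation}\label{eq:sum}
\E\Psi_{T'}+\E\sum_{t<T'}\big[\theta(F(z_t)-F^*)+Y_t\big]\le3\Delta .
\end{equation}
All terms are nonnegative, so $\Pr[T'<T]\le1/10$. For the random output index $t$,
\[
\E\big[(F(z_t)-F^*)\mathbf 1\{t<T'\}\big]\le\frac{3\Delta}{\theta T}=\frac\Delta8 .
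\]
Thus the probability that $T'=T$ and the output has error above $\Delta/2$ is at most $1/4$.

We next bound the expected time before $T'$. For $j<J$, we have $\Pr[\ell=j]=\Pr[\ell>j]$. So level $j$ is drawn at most once in expectation before any higher level appears. Level $J$ is drawn $24$ times in expectation. Hence Line 6 is executed at most $J+24$ times in expectation, at a cost of $\tO(ND)$ each. For Line 8, Lemma~\ref{lm:sc}(c) gives
\[
\sum_{j<r}2^{-j}\mov(u_{j+1},y_t)\le40\sum_{j<r}2^{-j}\big(V_{u_{j+1}}(z_t)+V_{y_t}(z_t)\big)=O(Y_t/\kappa).
\]
By Lemma~\ref{lm:est}, Estimate takes conditional expected time $\tO(D^{3/2}+MDY_t)$ in iteration $t$. Undoing a weight change costs no more than making it, and the other lines take $O(JD)$ time. By~\eqref{eq:sum}, the total expected time is
\[
\tO\big(ND+TD^{3/2}+MD\Delta\big)=\tO\big((N+\Delta)D+D^{3/2}\sqrt{L/\lambda}\big).
\]

Abort the real execution after ten times this bound. Up to time $T'$, we can make the probability that the coupling with the ideal execution fails at most $1/20$. By Markov's inequality, a stage therefore returns a point of error at most $\Delta/2$ with probability at least
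\[
1-\tfrac1{10}-\tfrac14-\tfrac1{10}-\tfrac1{20}=\tfrac12 .
\]
Repeat it $\tO(1)$ times independently, and keep the point of least value. This succeeds with high probability. Condition~\eqref{eq:assume} then holds for the new point with $\Delta/2$ and the same $L$. After $O(\log(2+\Delta/\eta))$ such halvings, the error is at most $\eta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:solve}}
\label{apd:solve}

\topic{The case $d\le n$} We prove, for all $n$ and $d$, the bound
\begin{equation}\label{eq:tall}
\tO\big((n+d)d+d^{3/2}/\sqrt\gamma\big).
\end{equation}
Suppose first that we know a point whose error for $f_0$ is $O(\bg)$. By Lemma~\ref{lm:approx}, its error for $f_\gamma$ is also $O(\bg)$. Let
\[
F(z)=\frac{2n}\gamma f_\gamma(\gamma z).
\]
This is a sum of $n$ translates of $\phi$, applied to linear forms of norm $O(1)$, and of $d+k$ strictly convex quadratics in single coordinates. All these functions are self-concordant. We can take
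\[
N=n+d+k,\qquad D=d+k,\qquad \lambda=n\gamma/32,\qquad \Delta=\Theta(n\bg/\gamma)=\tO(n).
\]

To check~\eqref{eq:assume}, suppose $F(z)\le F^*+30\Delta$, and write $(w,b)=\gamma z$. This point has error $O(\bg)$ for $f_\gamma$, so $\|b\|=O(1)$ by Lemma~\ref{lm:approx}. By convexity of $\phi$,
\[
O(\bg)\ge f_\gamma(w,b)-f_\gamma(w,b+\gamma\mathbf 1)\ge\frac\gamma{2n}\sum_i\phi'(s_i-1)-O(\gamma).
\]
Hence $\sum_i\phi'(s_i-1)=O(\Delta)$. Moving $z$ by distance at most $1$ changes each $s_i$ by $O(1)$. By Lemma~\ref{lm:phi}(a), $\ln\phi'$ is $1$-Lipschitz and $\phi''\le\phi'$. So the second derivatives of the $n$ translates sum to $O(\Delta)$ throughout this neighborhood. The quadratics add $O(n\gamma d)$ to the trace. Thus~\eqref{eq:assume} holds with $L=\Theta(\Delta+n\gamma d)$, and $L/\lambda=\tO(d+1/\gamma)$. Theorem~\ref{thm:core} and strong convexity now give the required point within time~\eqref{eq:tall}.

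To obtain the starting point, use the parameters $2^q\gamma,2^{q-1}\gamma,\dots,\gamma$. Here $q$ is the largest integer for which $\gamma'=2^q\gamma$ satisfies $\gamma'\le1/2$ and $\bg'\le1$. For this first parameter, $\bg'=\Omega(1)$, so $(0,\|c\|_\infty\mathbf 1)$ is a valid start. Once we have a point $\xi$ of error at most $\gamma'$ for $f_{\gamma'}$, Lemma~\ref{lm:approx} shows that $\xi^+$ has error $O(\bg')$ for $f_0$. It is therefore a valid start for $\gamma'/2$, and the constants do not accumulate. There are $O(\log(1/\gamma))$ parameters, which proves~\eqref{eq:tall}.

\topic{The case $d>n$} Compute $\tilde A$ by (F4). Put $\Gamma=AA^\top$ and $\tilde\Gamma=\tilde A\tilde A^\top$, and write $|p|=\|\tilde A^\top p\|$. Then $0\preceq\tilde\Gamma-\Gamma\preceq\frac12\tilde\Gamma$, and the rows of $\tilde A$ have norm $O(1)$. Let $(w^\circ,b^\circ)$ minimize $f_\gamma$, and let $p^\circ=\hat p(w^\circ,b^\circ)$. By~\eqref{eq:grad}, $w^\circ=-A^\top p^\circ$. So Lemma~\ref{lm:approx} gives $|p^\circ|=O(1)$.

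Given $p\in\R^n$, consider the instance $(\tilde A,\ c+(\tilde\Gamma-\Gamma)p,\ \bar b)$ with the same $\gamma$. Let $(w',b')$ be its minimizer, and let $p'$ be its vector $\hat p$ at that point. Then $w'=-\tilde A^\top p'$. The vectors $Aw+c$ of the two instances at their minimizers are
\[
v'=c+(\tilde\Gamma-\Gamma)p-\tilde\Gamma p',\qquad v^\circ=c-\Gamma p^\circ .
\]
Since $\phi'$ is increasing,
\[
\sum_i(p_i'-p_i^\circ)\big(v_i'-v_i^\circ-b'_{\cl(i)}+b^\circ_{\cl(i)}\big)\ge0 .
\]
By~\eqref{eq:grad}, $\sum_{i\in I_j}(p_i'-p_i^\circ)=(b_j'-b_j^\circ)/64$. Also $v'-v^\circ=(\tilde\Gamma-\Gamma)(p-p^\circ)-\tilde\Gamma(p'-p^\circ)$. Together with Cauchy--Schwarz, these give
\[
|p'-p^\circ|^2+\tfrac1{64}\|b'-b^\circ\|^2\le(p'-p^\circ)^\top(\tilde\Gamma-\Gamma)(p-p^\circ)\le\tfrac12|p'-p^\circ|\,|p-p^\circ| .
\]
Therefore $|p'-p^\circ|\le\frac12|p-p^\circ|$ and $\|b'-b^\circ\|\le4|p-p^\circ|$.

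Assume $\eta\le1$. Iterate the map $p\mapsto p'$ from $p=0$, solving each instance to distance $\eta'=\eta\gamma/(Cn)$ for a large constant $C$. Each coordinate of $\hat p$ is $O(1/\gamma)$-Lipschitz, so an inexact solve adds $O(n\eta'/\gamma)=O(\eta/C)$ to $|p'-p^\circ|$. By the contraction, all iterates satisfy $|p|=O(1)$. Hence $\|(\tilde\Gamma-\Gamma)p\|_\infty=O(1)$, and all these instances are bounded.

After $O(\log(C/\eta))$ iterations, the computed point $(-A^\top p',b')$ is within distance $\eta$ of $(w^\circ,b^\circ)$. Each iteration takes $\tO(nd)$ time to form its instance. By~\eqref{eq:tall}, it takes $\tO(n^2+n^{3/2}/\sqrt\gamma)$ time to solve it. Since $n^2\le nd$, the lemma follows. \qed

\end{document}
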